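# Agnostic Learning of Causal Trees with Shared Inputs and Known Wiring under Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal trees with latent variables can be learned from experiments when each input enters the tree at one place. Letting each input act at just three places can make the treewidth linear in the number of inputs. We show that such models are still learnable in quasi-polynomial time, provided that the diagram is given, the tree has bounded degree, each input has a bounded number of children, and error is measured under a product distribution. The latent variables may be non-binary and arbitrarily confounded, each experiment returns one sampled outcome, and no faithfulness is assumed. The guarantee is agnostic: for any black box, the learned predictor has squared error within $\epsilon$ of the best causal model on the diagram. As a special case, read-$k$ oblivious branching programs with a known reading order are learnable from membership queries in quasi-polynomial time under product distributions, for every constant $k$. When the black box is a model on an unknown diagram of this kind, over a fixed domain, we obtain a subexponential-time algorithm.

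## Introduction

A Structural Causal Model (SCM) describes how a system responds to interventions (Pearl 2009). Often an experimenter can set a collection of inputs and record a target, while everything in between stays hidden. We ask when the response of such a system can be learned efficiently.

For trees much is known. Boolean read-once formulas of bounded fan-in are learnable with queries (Bshouty, Hancock, and Hellerstein 1995; Tadepalli and Russell 1998), and Schapire (1994) learned a class of probabilistic read-once formulas under product distributions. Tadepalli and Russell (2021) learn both the structure and the parameters of Boolean causal trees under general distributions, assuming a faithfulness condition and an oracle for exact probabilities. They ask about approximate oracles, non-binary variables, agnostic learning, and more general structures.

The first obstacle beyond trees is that one cause may act through several pathways. Let the $p$ inputs be the vertices of a 3-regular expander, place a latent node on each edge, and combine these nodes in a binary tree. Each input has three children, yet the treewidth is $\Omega(p)$. If the edge nodes compute AND and the tree computes parity, the response matrix has rank $2^{\Omega(p)}$ across every balanced bipartition of the inputs.

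This defeats the usual methods for learning with hidden state, which need low rank across a nested family of bipartitions. They include algorithms for automata and decision diagrams (Angluin 1987; Gavaldà and Guijarro 1995; Beimel et al. 2000), for sequence models with sampled or approximate queries (Liu and Moitra 2024; Golowich, Liu, and Shetty 2025), and for agnostic learning of tensor network states (Caro, McHugh, and Strelchuk 2026; Cedillo Vayson de Pradenne and Cotler 2026). Fourier analysis and natural proofs permit repeated inputs, but give efficient learners for constant-depth classes (Jackson 1997; Carmosino et al. 2016). For richer classes, lower-bound techniques have yielded learners that save a factor over exhaustive search but remain exponential (Servedio and Tan 2017; Karchmer 2023).

We show that shared inputs cost only quasi-polynomial time when the diagram is given and the inputs are independent. Suppose that each variable has at most $q$ values, each input has at most $k$ children, and the treewidth would be at most $w$ if every child had a private copy of its inputs. Our algorithm competes with the best SCM on the diagram in time
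$$(p\,q^{w}/\epsilon)^{2^{O(k)}\log p},$$
up to polynomial factors (Theorem 3). To our knowledge, no subexponential bound was known even for deterministic constant-width branching programs that read the inputs three times in known orders. For a true model on an unknown diagram, with $k,w,q,\epsilon$ fixed, we obtain time $2^{O(p^{2/3})}$ (Theorem 4). These results do not subsume those of Tadepalli and Russell (2021): we need a product distribution, and we output a predictor rather than an SCM. Under a standard cryptographic assumption, some restriction on the distribution is necessary.

We start from an idea used in branching program lower bounds (Alon and Maass 1988; Beame, Jayram, and Saks 2001). There are two large sets of inputs between which the rank is small *once all other inputs are fixed*. We use this to reduce learning to subproblems in which one of the two sets is fixed. The recursion has logarithmic depth, so squaring the required accuracy at each level would ruin the bound. Our main contribution is a reduction in which the errors of the two subproblems only add, for an arbitrary black box.

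## Problem Setup

A *diagram* $G$ is a directed acyclic graph on $n$ nodes. It has a set $I$ of $p\ge2$ parentless *inputs* and a Boolean non-input *target* $Y$. The other nodes are latent. All variables take values in a domain $\Sigma$ of size $q\ge 2$.

An SCM on $G$ computes each non-input node from its parents and an exogenous variable $U$. All nodes see the same $U$, whose distribution is unrestricted. This covers conditional probability tables with independent noise, as well as arbitrary unobserved confounding. The *response* of the SCM is the function $\mathbf x\mapsto \Pr(Y{=}1\mid do(\mathbf x))$. Fixing $U$ gives a deterministic SCM, so every response is a convex combination of deterministic responses.

**Definition 1** *Let $G^\circ$ be obtained from $G$ by replacing each input with one copy per outgoing edge. An input with no children keeps one copy. For $k,w\ge1$, we call $G$ a $(k,w)$-diagram if each input has at most $k$ children and the moral graph of $G^\circ$ has treewidth at most $w$.*

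The moral graph is the undirected graph in which each node forms a clique with its parents. If $G^\circ$ is a causal tree of in-degree at most $w$, its moral graph has treewidth at most $w$. The expander example is a $(3,2)$-diagram.

The learner faces a *black box* $f:\Sigma^I\to[0,1]$, which need not be the response of any SCM on $G$. An experiment at a chosen $\mathbf x$ returns an independent bit with mean $f(\mathbf x)$. The learner can also draw unlabeled examples from an unknown product distribution $P$ on $\Sigma^I$.

We write $P_X$ for the marginal on $X\subseteq I$. For real functions on $\Sigma^X$, let $\langle F,F'\rangle=\mathbb E_{P_X}[FF']$ and $\|F\|^2=\langle F,F\rangle$. Given $\epsilon,\delta\in(0,1)$, the goal is to output, with probability at least $1-\delta$, a hypothesis $H$ such that
$$\|f-H\|^2\le \|f-g\|^2+\epsilon \tag{1}$$
for the response $g$ of every SCM on $G$. The hypothesis must be evaluated without further experiments. All our time bounds also bound the number of examples, the number of experiments, and the time to evaluate $H$.

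## Conditional Rank of Causal Diagrams

This section isolates the one property of the diagram that the algorithm uses.

Let $A,B\subseteq X$ be disjoint. We write an assignment to $X$ as $(a,b,c)$, where $c$ assigns $X\setminus(A\cup B)$. For a function $g$ on $\Sigma^X$, the *slices* $g_a$, $g_b$ and $g_{b,c}$ are obtained by fixing the indicated arguments.

**Definition 2** *The conditional rank of $g$ at $(A,B)$ is the maximum over $c$ of the rank of the matrix $(g(a,b,c))_{a,b}$.*

In a Boolean causal tree, the Chain Rule of Causal Effects of Tadepalli and Russell (2021) gives rank at most two between a subtree and all remaining inputs. The next lemma is our substitute. Its proof adapts the random coloring argument for branching programs to tree decompositions.

**Lemma 1** *Let $G$ be a $(k,w)$-diagram, $s_0=16k4^k$ and $r_0=q^{4ks_0(w+1)}$. Every $X\subseteq I$ with $|X|\ge s_0$ contains disjoint sets $A,B$, each of size at least $2^{-k-1}|X|$, at which every deterministic response on $G$ has conditional rank at most $r_0$. Given $G$, a procedure running in time $2^{O(w)}\mathrm{poly}(n)$ finds such a pair with probability at least $1/2$, and otherwise reports failure.*

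**Proof:** A tree decomposition of the moral graph of $G^\circ$ with bags of size at most $4(w+1)$ can be computed in time $2^{O(w)}\mathrm{poly}(n)$ (Robertson and Seymour 1995). Root it. Put $x=|X|$ and $\theta=x/s_0\ge1$, and mark the at most $kx$ copies of inputs in $X$.

While more than $\theta$ marked vertices remain, choose a lowest bag whose subtree contains more than $\theta$ remaining marked vertices. Add this bag to a set $S$, and discard all vertices that occur in its subtree. There are at most $kx/\theta=ks_0$ such steps, so $q^{|S|}\le r_0$. Since each chosen bag was lowest, every component of the moral graph minus $S$ has at most $\theta$ marked vertices.

Call these components, and the individual vertices of $S$, *pieces*. Color each piece red or blue independently and uniformly. Let $A$ consist of the inputs in $X$ whose copies are all red, and $B$ of those whose copies are all blue.

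We have $\mathbb E|A|\ge2^{-k}x$. Each input in $X$ shares a piece with at most $k\theta$ inputs in $X$, so
$$\mathrm{Var}|A|\le xk\theta=x^2/(16\cdot4^k).$$
By Chebyshev's inequality, $|A|<2^{-k-1}x$ with probability at most $1/4$. The same holds for $B$.

A deterministic response is a sum, over assignments to the non-input nodes, of a product of indicators. One indicator says that $Y=1$, and the others say that each node agrees with its mechanism. The variables of each indicator form a clique, so those outside $S$ lie in a single piece.

Split the sum according to the values on $S$. For each input copy in $S$, include an indicator that it has the stated value. Each of the resulting $q^{|S|}$ terms is a red factor times a blue factor. The red factor does not depend on $b$, and the blue factor does not depend on $a$. Hence each term has rank at most one when $c$ is fixed. □

We apply the lemma recursively.

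**Definition 3** *A splitting scheme is a binary tree whose nodes are labeled by sets of inputs, with $I$ at the root. Each internal node $X$ has a split $(A,B)$, a pair of disjoint nonempty subsets of $X$, and its children are $X\setminus A$ and $X\setminus B$.*

Fix a scheme and an integer $r\ge1$. To handle unknown diagrams later, we allow the rank condition to hold only approximately.

**Definition 4** *Let $\rho(g;A,B)$ be the distance in $\|\cdot\|$ from $g$ to the functions of conditional rank at most $r$ at $(A,B)$. For a node $X$ and a function $g$ on $\Sigma^X$, the defect $\mathrm{def}_X(g)$ is the sum of $\rho(g;A,B)$ over all splits in the subtree rooted at $X$.*

Let $(A,B)$ be the split at $X$. The nearest function of low conditional rank can be chosen separately for each conditioning value. So for any split $(A',B')$ in the subtree of $X\setminus B$,
$$\rho(g;A',B')^2=\mathbb E_b\,\rho(g_b;A',B')^2,$$
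and likewise in the other subtree. Minkowski's inequality gives
$$\rho(g;A,B)+\Delta_A+\Delta_B\le\mathrm{def}_X(g), \tag{2}$$
where $\Delta_A^2=\mathbb E_a\,\mathrm{def}_{X\setminus A}(g_a)^2$ and $\Delta_B^2=\mathbb E_b\,\mathrm{def}_{X\setminus B}(g_b)^2$.

## The Learning Algorithm

The core of the learner is a procedure Correlate. It receives query access to an arbitrary real function $F$. It returns an explicit function, of norm about one, that correlates with $F$ almost as well as any bounded function of small defect does. We first describe the operators it uses, then the procedure, and then the outer loop.

Let $D\ge1$ bound the depth of the scheme. The parameters are
$$\xi=\frac1{\lceil1100\cdot2^D/\epsilon\rceil},\quad L=\frac r{\xi^2},\quad T=\frac2{\xi^2},\quad N=\frac{TL}{\xi^2},\quad m=\frac{N^2}{\xi^2}.$$

### Dictionaries

Fix a node $X$ with split $(A,B)$. A *dictionary* $\mathcal U$ is a finite list of functions $u(a,c)$. For each $c$, we would like to project functions of $a$ onto the span of the $u(\cdot,c)$. The exact projection may have a kernel with huge entries, and so cannot be estimated by sampling. We use an average of finite-sample projections instead.

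For assignments $a_1,\dots,a_N$ to $A$ and a function $\varphi(a,c)$, let $\vec\varphi=(\varphi(a_j,c))_{j\le N}$. Let $\Pi=\Pi(a_1,\dots,a_N;c)$ be the orthogonal projection of $\mathbb R^N$ onto the span of $\{\vec u:u\in\mathcal U\}$. In the following definitions, the $a_j$ that are not fixed are independent draws from $P_A$:
$$
\begin{aligned}
(R\varphi)(a,c)&=\mathbb E\big[(\vec\varphi-\Pi\vec\varphi)_1\mid a_1=a\big],\\
(\Lambda\varphi)(a,c)&=\ell(a,c)\,\varphi(a,c), &\ell(a,c)&=\mathbb E[\Pi_{11}\mid a_1=a],\\
(K\varphi)(a,c)&=\mathbb E_{a'}\big[\kappa(a,a',c)\,\varphi(a',c)\big], &\kappa(a,a',c)&=(N-1)\,\mathbb E[\Pi_{12}\mid a_1=a,\ a_2=a'].
\end{aligned}
$$
These operators act on a function of $(a,b,c)$ separately for each $b$.

**Lemma 2** *The operators have the following properties.*

1. *$R+\Lambda+K=\mathrm{Id}$. For each fixed $c$, the operators $R$ and $K$ are self-adjoint with norm at most one on $L^2(P_A)$.*
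2. *$\|\ell\|^2\le|\mathcal U|/N$.*
3. *Let $R'$ be the operator of a dictionary that contains $\mathcal U$ and a function $u$. Then $0\le\langle R'\varphi,\varphi\rangle\le\langle R\varphi,\varphi\rangle\le\|\varphi\|^2$, and*
$$\langle R\varphi,u\rangle\le\|u\|\sqrt{\langle R\varphi,\varphi\rangle-\langle R'\varphi,\varphi\rangle}.$$

**Proof:** Permuting the $a_j$ permutes the rows and columns of $\Pi$. Expanding $(\Pi\vec\varphi)_1$ therefore gives $R+\Lambda+K=\mathrm{Id}$. The same symmetry gives $\kappa(a,a',c)=\kappa(a',a,c)$ and
$$\langle R\varphi,\psi\rangle=\tfrac1N\,\mathbb E\big[\vec\psi^{\,\top}(\mathrm{Id}-\Pi)\vec\varphi\big]. \tag{3}$$
Equation 3 holds for each $c$, and also on average over $c$. It shows that $0\preceq R\preceq\mathrm{Id}$. Since $0\le\ell\le1$, the operator $K=(\mathrm{Id}-R)-\Lambda$ is a difference of two operators between $0$ and $\mathrm{Id}$. This proves part 1.

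For part 2, $\mathbb E\ell^2\le\mathbb E\ell=\mathbb E[\mathrm{tr}\,\Pi]/N\le|\mathcal U|/N$.

For part 3, let $\Pi'$ be the projection for the larger dictionary. Then $\Pi'-\Pi$ is an orthogonal projection, and Equation 3 gives
$$\langle R\varphi,\varphi\rangle-\langle R'\varphi,\varphi\rangle=\tfrac1N\,\mathbb E\,|(\Pi'-\Pi)\vec\varphi|^2,$$
where $|\cdot|$ is Euclidean length. Since $\Pi'\vec u=\vec u$, we also have $\langle R\varphi,u\rangle=\frac1N\mathbb E[\vec u^{\,\top}(\Pi'-\Pi)\vec\varphi]$. Now apply Cauchy–Schwarz, using $\frac1N\mathbb E|\vec u|^2=\|u\|^2$. □

The algorithm replaces these expectations by sample averages. Each sample is drawn once and then kept, so an estimate is a fixed function that can be evaluated exactly.

* The *estimate of $R\varphi$* averages $m$ independent copies of $(a,c)\mapsto(\vec\varphi-\Pi\vec\varphi)_1$, with $a_1=a$ and random $a_2,\dots,a_N$. By symmetry, one copy has expected squared norm $\frac1N\mathbb E|\vec\varphi-\Pi\vec\varphi|^2\le\|\varphi\|^2$.
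* The *estimate of the slice $(KF)_\alpha$*, for an assignment $\alpha$ to $A$, averages $m$ independent copies of $(b,c)\mapsto(N-1)\Pi_{12}F(a_2,b,c)$, with $a_1=\alpha$ and random $a_2,\dots,a_N$. Since $|\Pi_{12}|\le1$, one copy has expected squared norm at most $N^2\|F\|^2$.

Both estimates are unbiased. Their mean squared errors are at most $\xi^2\|\varphi\|^2$ and $\xi^2\|F\|^2$, respectively.

### Finding a Correlated Function

**Algorithm 1** Finding a Correlated Function

1. **Procedure** Correlate$(X,F)$
2. **if** $X$ is a leaf, **return** the table of $\mathrm{sign}(F)$
3. Let $(A,B)$ be the split at $X$; draw $b_1,\dots,b_L$ from $P_B$; set $\mathcal U_1\leftarrow\emptyset$
4. **for** $t=1,\dots,T$, with $R_t$ the operator of $\mathcal U_t$, **do**
5. &emsp; **for** $i=1,\dots,L$: $u_{t,i}\leftarrow$ Correlate$(X\setminus B,$ estimate of $R_tF_{b_i})$
6. &emsp; $\mathcal U_{t+1}\leftarrow\mathcal U_t\cup\{u_{t,1},\dots,u_{t,L}\}$
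7. Choose $t$ uniformly from $\{1,\dots,T\}$, and let $\Pi,R,\Lambda,K$ refer to $\mathcal U_t$
8. **for** $j=1,\dots,m$ **do**
9. &emsp; Draw $\alpha_j$ from $P_A$; $h_j\leftarrow$ Correlate$(X\setminus A,$ estimate of $(KF)_{\alpha_j})$
10. &emsp; Draw $a_3,\dots,a_N$ from $P_A$; $Z_j(a,b,c)\leftarrow(N-1)\,\Pi_{12}(\alpha_j,a,a_3,\dots,a_N;c)\,h_j(b,c)$
11. **return** $h=\frac1m\sum_jZ_j$

All draws are fresh and independent. Lines 3–7 work with $B$ fixed. They grow a dictionary so that the remainder $RF$ has little correlation with functions of small defect. What is left to learn is $KF$, whose dependence on $a$ passes through the known kernel $\kappa$. Lines 8–11 learn $KF$ with $A$ fixed, and use the kernel to extend the results to all values of $a$.

The output consists of stored assignments and the outputs of recursive calls. Evaluating it requires no access to $F$.

### Building the Predictor

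The outer loop is the method of Frank and Wolfe (1956), used here in the manner of distribution-specific agnostic boosting (Kalai and Kanade 2009; Feldman 2010).

**Algorithm 2** Building the Predictor

1. **Procedure** Fit
2. $H\leftarrow0$; $\gamma\leftarrow1/\lceil60/\epsilon\rceil$
3. **repeat** $\lceil\gamma^{-1}\ln(12/\epsilon)\rceil$ times
4. &emsp; Let $\tilde f(\mathbf x)$ be the mean of $\xi^{-2}$ new experiments at $\mathbf x$
5. &emsp; $h\leftarrow$ Correlate$(I,\tilde f-H)$
6. &emsp; $H\leftarrow(1-\gamma)H+\gamma h$, clipped pointwise to $[0,1]$
7. **return** $H$

In line 4, a value is measured when it is first requested and is stored for the rest of the iteration. This is equivalent to drawing the whole table $\tilde f$ in advance.

## Error and Complexity Analysis

We first show that passing an estimate in place of a function costs little.

**Lemma 3** *Let $|g|\le1$ and $\lambda\ge0$. Suppose that a randomized procedure maps every function $F$ to a function $h$ with $\mathbb E\|h\|^2\le2$ and $\mathbb E\langle F,h\rangle\ge\langle F,g\rangle-\lambda\|F\|$. Run it on an independent random function $\tilde F$ with mean $F$ and $\mathbb E\|\tilde F-F\|^2\le\sigma^2$. Then*
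$$\mathbb E\langle F,h\rangle\ge\langle F,g\rangle-\lambda\|F\|-4\sigma.$$

**Proof:** By Cauchy–Schwarz, the correlation hypothesis always holds with $\lambda=1+\sqrt2$. So we may assume $\lambda\le1+\sqrt2$. Then
$$\mathbb E\langle F,h\rangle\ge\mathbb E\langle\tilde F,h\rangle-\sqrt2\,\sigma\ge\langle F,g\rangle-\lambda(\|F\|+\sigma)-\sqrt2\,\sigma,$$
and $1+2\sqrt2<4$. □

The next theorem is the main step. It makes no assumption on $F$.

**Theorem 1** *Let $P$ be a product distribution and let $X$ be a node of height at most $d\le D$. For every real function $F$ and every $g:\Sigma^X\to[-1,1]$, the output $h$ of* Correlate$(X,F)$ *satisfies $\mathbb E\|h\|^2\le(1+\xi^2)^d\le2$ and*
$$\mathbb E\langle F,h\rangle\ge\langle F,g\rangle-\big(\eta_d+2\,\mathrm{def}_X(g)\big)\|F\|,\qquad\text{where }\eta_d=11(2^d-1)\xi.$$

**Proof:** The bound $(1+\xi^2)^d\le2$ follows from $D\xi^2\le1/2$. We use induction on $d$. At a leaf, $\|h\|\le1$ and $\langle F,h\rangle=\mathbb E|F|\ge\langle F,g\rangle$.

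Now let $X$ have split $(A,B)$. Write $\eta=\eta_{d-1}$ and $\rho=\rho(g;A,B)$, and take $\Delta_A,\Delta_B$ from Equation 2. For the operators chosen in line 7,
$$\langle F,g\rangle=\langle\Lambda F,g\rangle+\langle RF,g\rangle+\langle KF,g\rangle. \tag{4}$$
We show that the first two terms are small and that $h$ recovers the third.

*The diagonal term.* The dictionary has at most $TL$ elements. By Lemma 2 and $|g|\le1$,
$$\langle\Lambda F,g\rangle\le\|\ell\|\,\|F\|\le\xi\|F\|. \tag{5}$$

*The remainder on the sampled slices.* Condition on everything that precedes the call in line 5 and the drawing of its estimate. Apply the induction hypothesis to $g_{b_i}$, and then Lemma 3. Since $\|R_tF_{b_i}\|\le\|F_{b_i}\|$, we get
$$\langle R_tF_{b_i},g_{b_i}\rangle\le\mathbb E\langle R_tF_{b_i},u_{t,i}\rangle+\big(\eta+2\,\mathrm{def}_{X\setminus B}(g_{b_i})+4\xi\big)\|F_{b_i}\|.$$

Let $\Phi_{t,i}=\langle R_tF_{b_i},F_{b_i}\rangle$. By Lemma 2,
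$$\langle R_tF_{b_i},u_{t,i}\rangle\le\|u_{t,i}\|\sqrt{\Phi_{t,i}-\Phi_{t+1,i}},\qquad\sum_t(\Phi_{t,i}-\Phi_{t+1,i})\le\|F_{b_i}\|^2.$$
We also have $\mathbb E\|u_{t,i}\|^2\le2$ and $\mathbb E\|F_{b_i}\|^2=\|F\|^2$. So for uniform $t$, Cauchy–Schwarz bounds the expectation of $\langle R_tF_{b_i},u_{t,i}\rangle$ by $\sqrt{2/T}\,\|F\|=\xi\|F\|$. Applying Cauchy–Schwarz to the defect term as well gives
$$\mathbb E\,\frac1L\sum_i\langle RF_{b_i},g_{b_i}\rangle\le(\eta+2\Delta_B+5\xi)\|F\|. \tag{6}$$

*The remainder on all slices.* The operator $R$ depends on the $b_i$, so we need a bound that is uniform in $R$. For each $c$, choose a subspace $V_c\subseteq L^2(P_A)$ of dimension at most $r$ that gives a best rank-$r$ approximation of $g(\cdot,\cdot,c)$. Let $g'_{b,c}$ be the orthogonal projection of $g_{b,c}$ onto $V_c$, and let $g''=g-g'$. Then $\|g'_{b,c}\|\le1$ and $\|g''\|=\rho$.

Since $R$ has norm at most one, both $|\langle RF,g''\rangle|$ and $\mathbb E\,|\frac1L\sum_i\langle RF_{b_i},g''_{b_i}\rangle|$ are at most $\rho\|F\|$.

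For $g'$, let $\varphi\otimes\psi$ denote the operator $\chi\mapsto\langle\psi,\chi\rangle\varphi$ on $L^2(P_A)$, and put
$$W_c=\mathbb E_b\big[F_{b,c}\otimes g'_{b,c}\big]-\frac1L\sum_iF_{b_i,c}\otimes g'_{b_i,c}.$$
This operator vanishes on the orthogonal complement of $V_c$, so its rank is at most $r$. Writing $R_c$ for $R$ at a fixed $c$, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm,
$$\langle RF,g'\rangle-\frac1L\sum_i\langle RF_{b_i},g'_{b_i}\rangle=\mathbb E_c\,\mathrm{tr}(R_cW_c)\le\sqrt r\;\mathbb E_c\|W_c\|_{HS}.$$
The right side does not involve $R$. The $b_i$ are independent, so $\mathbb E\|W_c\|_{HS}^2\le\mathbb E_b\|F_{b,c}\|^2/L$. The right side therefore has expectation at most $\sqrt{r/L}\,\|F\|=\xi\|F\|$. Together with Equation 6, this gives
$$\mathbb E\langle RF,g\rangle\le(\eta+2\Delta_B+2\rho+6\xi)\|F\|. \tag{7}$$

*The kernel term.* Condition on lines 3–7. The functions $Z_j$ are then independent and identically distributed. Define $\bar h(\alpha,b,c)=\mathbb E[h_1(b,c)\mid\alpha_1=\alpha]$. The draws in line 10 are independent of $h_1$ and $\kappa$ is symmetric, so $\mathbb EZ_1=K\bar h$.

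Lemma 2 and Jensen's inequality give $\|K\bar h\|^2\le\mathbb E\|h_1\|^2$. Also, $\mathbb E\|Z_1\|^2\le N^2\,\mathbb E\|h_1\|^2$. Hence
$$\mathbb E\|h\|^2\le\|K\bar h\|^2+\tfrac1m\mathbb E\|Z_1\|^2\le(1+\xi^2)\,\mathbb E\|h_1\|^2\le(1+\xi^2)^d,$$
which is the norm bound.

Since $K$ is self-adjoint,
$$\mathbb E\langle F,h\rangle=\langle KF,\bar h\rangle=\mathbb E\langle(KF)_{\alpha_1},h_1\rangle.$$
For each value $\alpha$ of $\alpha_1$, apply the induction hypothesis to $g_\alpha$, and Lemma 3 with $\sigma=\xi\|F\|$. Average over $\alpha$, using Cauchy–Schwarz and $\|KF\|\le\|F\|$. This gives
$$\mathbb E\langle F,h\rangle\ge\langle KF,g\rangle-(\eta+2\Delta_A+4\xi)\|F\|. \tag{8}$$

Finally, take expectations in Equations 4 and 8, and substitute Equations 5 and 7:
$$\mathbb E\langle F,h\rangle\ge\langle F,g\rangle-\big(2\eta+11\xi+2(\rho+\Delta_A+\Delta_B)\big)\|F\|.$$
Since $2\eta+11\xi=\eta_d$, Equation 2 completes the induction. □

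**Theorem 2** *Let $P$ be a product distribution. Suppose we are given $r$ and a splitting scheme of depth at most $D$ whose leaves have size at most $s$. Let $\mathcal C$ be the convex hull of the functions $g:\Sigma^I\to[0,1]$ with $\mathrm{def}_I(g)\le\epsilon/100$. For every black box $f$, with probability at least $1-\delta$, we can find $H$ that satisfies Equation 1 for all $g\in\mathcal C$. The time is*
$$q^s\,(2^Dr/\epsilon)^{O(D)}\,\mathrm{poly}(p,\log q,\log(1/\delta)).$$

**Proof:** Fix $g\in\mathcal C$ and consider one iteration of Fit. Let $F=f-H$, so $\|F\|\le1$. The function $\tilde f-H$ is an unbiased estimate of $F$ with mean squared error at most $\xi^2$. Apply Theorem 1 and Lemma 3 to each function in the convex combination $g$, and average. We obtain
$$\mathbb E\langle F,h\rangle\ge\langle F,g\rangle-\beta,\qquad\beta=11\cdot2^D\xi+\epsilon/50\le0.03\epsilon.$$

Clipping cannot increase the error, so the updated hypothesis $H'$ satisfies
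$$\|f-H'\|^2\le\|F\|^2-2\gamma\langle F,h-H\rangle+\gamma^2\|h-H\|^2.$$
Here $\mathbb E\|h-H\|^2\le(\sqrt2+1)^2<6$. Moreover, $2\langle F,g-H\rangle\ge\|F\|^2-\|f-g\|^2$. So the excess error $e=\mathbb E\|f-H\|^2-\|f-g\|^2$ obeys
$$e'\le(1-\gamma)e+2\gamma\beta+6\gamma^2.$$
Initially $e\le1$. At the end, $e\le\epsilon/12+2\beta+6\gamma\le\epsilon/4$.

Let $\mathrm{opt}=\inf_{g\in\mathcal C}\|f-g\|^2\le1$. By Markov's inequality, one run has error at most $\mathrm{opt}+\epsilon/2$ with probability at least $\epsilon/6$. Make $O(\epsilon^{-1}\log(2/\delta))$ independent runs, so that one of them succeeds with probability at least $1-\delta/2$.

To select a run, draw $\mathbf x$ from $P$ and let $y$ be the outcome of an experiment at $\mathbf x$. Then $\mathbb E(y-H(\mathbf x))^2$ equals $\|f-H\|^2$ plus a constant that does not depend on $H$. By Hoeffding's inequality, polynomially many such pairs estimate this expectation to within $\epsilon/4$ for all runs, with probability at least $1-\delta/2$. The run with the smallest estimate satisfies Equation 1.

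It remains to bound the time. Each call to Correlate makes at most $2m$ recursive calls. Evaluating its output takes $m^{O(1)}$ evaluations of outputs from the next level and $m^{O(1)}$ arithmetic operations. So every output can be evaluated in $m^{O(D)}$ operations.

Evaluating a function passed to a recursive call takes at most $mN$ evaluations of the caller's $F$, and $m^{O(1)}$ evaluations of dictionary elements. So every such function can also be evaluated in $m^{O(D)}$ operations. A leaf evaluates its function at most $q^s$ times.

All numbers are rational, and the projections are computed by Gaussian elimination. Each level of nesting multiplies bit lengths by $m^{O(1)}$, so they remain $m^{O(D)}$. Since $m=(2^Dr/\epsilon)^{O(1)}$, the bound follows. □

Our main result now follows.

**Theorem 3** *Let $G$ be a given $(k,w)$-diagram with $n$ nodes, $p$ inputs and domain size $q$. Let $P$ be any product distribution and $f$ any black box. Using unlabeled examples and sampled experiments, we can find, with probability at least $1-\delta$, a hypothesis $H$ such that*
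$$\|f-H\|^2\le\|f-g\|^2+\epsilon$$
*for the response $g$ of every SCM on $G$, with arbitrary confounding. The time is*
$$(p\,q^w/\epsilon)^{2^{O(k)}\log p}\;\mathrm{poly}(n,\log(1/\delta)).$$

**Proof:** Build a scheme by applying Lemma 1 to every node of size at least $s_0$. Each child is smaller than its parent by a factor of $1-2^{-k-1}$ or better, so the depth is at most $D=\lceil2^{k+1}\ln p\rceil$. With $O(D+\log(1/\delta))$ trials per node, the construction succeeds with probability at least $1-\delta/2$.

For $r=r_0$, every deterministic response has defect zero. Hence every response lies in $\mathcal C$. Apply Theorem 2 with $s=s_0$ and confidence $\delta/2$, noting that $\log r_0=2^{O(k)}w\log q$. □

For inverse-polynomial $\epsilon$, the time is quasi-polynomial in $n$ even when $k=O(\log\log n)$ and both $w$ and $\log q$ are polylogarithmic.

A read-$k$ oblivious branching program of width $q$ is a deterministic SCM on a $(k,2)$-diagram, and the reading order determines the diagram. A read-$k$ formula over arbitrary gates of fan-in $w$ is a deterministic SCM on a $(k,w)$-diagram. When $f$ is such a function, rounding $H$ gives classification error at most $4\epsilon$. So for constant $k$ and $w$, both classes are PAC-learnable from membership queries in quasi-polynomial time, given the wiring and a product distribution.

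### Unknown Diagrams

The learner uses the diagram only to find splits. If the black box is itself a response, we can search for splits experimentally.

**Theorem 4** *Fix $k$, $w$ and $q$. Let $P$ be a product distribution, and let $f$ be the response of an SCM, with arbitrary confounding, on an unknown $(k,w)$-diagram. With probability at least $1-\delta$, we can find $H$ with $\|f-H\|^2\le\epsilon$ in time*
$$\exp\!\big(O(p^{2/3}+p^{1/3}\log(1/\epsilon))\big)\;\mathrm{poly}(\log(1/\delta)).$$

**Proof:** Set
$$s=\max(s_0,\lceil p^{2/3}\rceil),\quad D=\lceil2^{k+1}p/s\rceil,\quad\theta=\frac{\epsilon}{100\cdot2^D},\quad r=\lceil3r_0/\theta^2\rceil.$$
Then $D=O(p^{1/3})$. We view each matrix $f(\cdot,\cdot,c)$ as an operator from $L^2(P_B)$ to $L^2(P_A)$.

*Good splits exist.* By Lemma 1, any $s$ inputs contain disjoint sets $A,B$, each of size at least $2^{-k-1}s$, at which all deterministic responses have conditional rank at most $r_0$. Their operators have Hilbert–Schmidt norm at most one, and hence trace norm at most $\sqrt{r_0}$. By convexity, the same trace norm bound holds for $f(\cdot,\cdot,c)$. Its singular values therefore satisfy
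$$\sum_{j>r}\sigma_j^2\le\sigma_{r+1}\sqrt{r_0}\le r_0/r.$$
Thus $\rho(f;A,B)^2\le\theta^2/3$.

*Splits can be tested.* For any $A,B$ and fixed $c$, the squared distance from $f(\cdot,\cdot,c)$ to rank $r$ is
$$\mathrm{tr}\,\Gamma-\max_Q\mathrm{tr}(Q\Gamma),\qquad\Gamma=\mathbb E_b[f_{b,c}\otimes f_{b,c}],$$
where $Q$ ranges over orthogonal projections of rank at most $r$.

Replace $P_B$ by the empirical distribution of $\nu$ draws. In expectation, this changes $\mathrm{tr}\,\Gamma$ by at most $\nu^{-1/2}$, and changes $\Gamma$ by at most $\nu^{-1/2}$ in Hilbert–Schmidt norm. So the expected absolute change in the squared distance is at most $2\sqrt{r/\nu}$. Replacing $P_A$ in the same way costs as much again.

Next, replace each entry of the resulting $\nu\times\nu$ matrix by the mean of $\nu$ experiments. This costs at most $\nu^{-1/2}$, because the distance is 1-Lipschitz and at most one.

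With $c$ drawn at random, we obtain a statistic in $[0,1]$ whose mean is within $5\sqrt{r/\nu}$ of $\rho(f;A,B)^2$. Averaging independent repetitions estimates $\rho(f;A,B)^2$ to within $\theta^2/3$, with failure probability $\delta'$, in time $\mathrm{poly}(p,r,1/\theta,\log(1/\delta'))$.

*Building the scheme.* At each node $X$ with $|X|>s$, choose any $s$ of its inputs. Test all of the at most $3^s$ disjoint pairs among them whose sets both have size at least $2^{-k-1}s$. Use a pair whose estimate is at most $2\theta^2/3$. The depth is at most $D$.

Take $\delta'=\delta/(2^{D+1}3^s)$. With probability at least $1-\delta/2$, all estimates are accurate. In that case a pair is always found, and every chosen pair has $\rho\le\theta$. Hence $\mathrm{def}_I(f)\le2^D\theta=\epsilon/100$.

Now apply Theorem 2 with $g=f$ and confidence $\delta/2$. Since $\log r=O(D+\log(1/\epsilon))$, the total time is $\exp(O(s+D^2+D\log(1/\epsilon)))$ times a polynomial in $\log(1/\delta)$. □

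### The Need for a Distributional Assumption

Theorem 3 is unlikely to extend to arbitrary $P$. This follows from the known hardness of read-thrice formulas (Angluin and Kharitonov 1995), whose reduction can be carried out on a fixed diagram as follows.

Let $v$ be a power of two. Take a complete binary tree on $p=2^dv$ distinct inputs, where input $i$ stands for a copy of the bit $z_{i\bmod v}$. When the copies agree, a suitable choice of gates makes this tree compute any depth-$d$ formula in $z$. Add equality gates between consecutive copies of each bit, and combine them with the root through a binary tree of AND gates. The result is a $(3,2)$-diagram that does not depend on the formula.

Let $P$ draw a uniform $z$ and copy it. An experiment then either returns a predictable zero or is a membership query to the formula. A learner for this diagram would therefore predict depth-$d$ formulas on fresh uniform inputs. If subexponentially secure pseudorandom functions exist with $d=O(\log v)$, this takes time $2^{p^{\Omega(1)}}$.

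## Conclusions and Future Work

Large treewidth does not by itself prevent learning a latent causal model from experiments. Given the diagram and a product distribution, small conditional rank suffices, and causal trees of bounded degree keep this property when each input is shared among a bounded number of nodes. In this setting, one quasi-polynomial algorithm handles sampled outcomes, non-binary variables, arbitrary confounding and misspecified models. Its constants are large, and we have not evaluated it empirically.

We do not know whether Theorem 3 can be improved to polynomial time for fixed $k$ and $w$, or whether quasi-polynomial time is possible without the diagram. It is also open whether the learner can return an SCM on the diagram, which would explain the black box as well as predict it.

## References

Alon, N.; and Maass, W. 1988. Meanders and Their Applications in Lower Bounds Arguments. *J. Comput. Syst. Sci.* 37(2): 118–129.

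Angluin, D. 1987. Learning Regular Sets from Queries and Counterexamples. *Inf. Comput.* 75(2): 87–106.

Angluin, D.; and Kharitonov, M. 1995. When Won't Membership Queries Help? *J. Comput. Syst. Sci.* 50(2): 336–355.

Beame, P.; Jayram, T. S.; and Saks, M. 2001. Time-Space Tradeoffs for Branching Programs. *J. Comput. Syst. Sci.* 63(4): 542–572.

Beimel, A.; Bergadano, F.; Bshouty, N. H.; Kushilevitz, E.; and Varricchio, S. 2000. Learning Functions Represented as Multiplicity Automata. *J. ACM* 47(3): 506–530.

Bshouty, N. H.; Hancock, T. R.; and Hellerstein, L. 1995. Learning Boolean Read-Once Formulas over Generalized Bases. *J. Comput. Syst. Sci.* 50(3): 521–542.

Carmosino, M. L.; Impagliazzo, R.; Kabanets, V.; and Kolokolova, A. 2016. Learning Algorithms from Natural Proofs. In *Conference on Computational Complexity*.

Caro, M. C.; McHugh, N.; and Strelchuk, S. 2026. Parameterised Graph Theory for Tensor Networks: Entanglement Rerouting, Structural Simplification, and Agnostic Tomography. arXiv:2609.04165.

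Cedillo Vayson de Pradenne, C.; and Cotler, J. 2026. Proper Agnostic Learning of Matrix Product States and Tree Tensor Networks. arXiv:2609.30148.

Feldman, V. 2010. Distribution-Specific Agnostic Boosting. In *Innovations in Computer Science*.

Frank, M.; and Wolfe, P. 1956. An Algorithm for Quadratic Programming. *Naval Research Logistics Quarterly* 3: 95–110.

Gavaldà, R.; and Guijarro, D. 1995. Learning Ordered Binary Decision Diagrams. In *Algorithmic Learning Theory*.

Golowich, N.; Liu, A.; and Shetty, A. 2025. Provably Learning from Modern Language Models via Low Logit Rank. arXiv:2512.09892.

Jackson, J. C. 1997. An Efficient Membership-Query Algorithm for Learning DNF with Respect to the Uniform Distribution. *J. Comput. Syst. Sci.* 55(3): 414–440.

Kalai, A. T.; and Kanade, V. 2009. Potential-Based Agnostic Boosting. In *Advances in Neural Information Processing Systems*.

Karchmer, A. 2023. Agnostic Membership Query Learning with Nontrivial Savings: New Results, Techniques. arXiv:2311.06690.

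Liu, A.; and Moitra, A. 2024. Model Stealing for Any Low-Rank Language Model. arXiv:2411.07536.

Pearl, J. 2009. *Causality*. Cambridge University Press.

Robertson, N.; and Seymour, P. D. 1995. Graph Minors XIII: The Disjoint Paths Problem. *J. Combin. Theory Ser. B* 63(1): 65–110.

Schapire, R. E. 1994. Learning Probabilistic Read-Once Formulas on Product Distributions. *Machine Learning* 14: 47–81.

Servedio, R. A.; and Tan, L.-Y. 2017. What Circuit Classes Can Be Learned with Non-Trivial Savings? In *Innovations in Theoretical Computer Science*.

Tadepalli, P.; and Russell, S. J. 1998. Learning from Examples and Membership Queries with Structured Determinations. *Machine Learning* 32(3): 245–295.

Tadepalli, P.; and Russell, S. J. 2021. PAC Learning of Causal Trees with Latent Variables. In *Proceedings of the AAAI Conference on Artificial Intelligence*.
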